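# THE DIAMETER OF THE OPTIMAL SCALING POLYTOPE OF A MATRIX

Claude

*Autonomous unpublished manuscript*

The least ratio of the largest to the smallest non-zero element that can be achieved by scaling a non-negative matrix is determined by a linear program over a polytope $P$ of normalized circulations. Rothblum and Schneider found the extreme points of $P$. We ask how many edges are needed to pass from one extreme point to another, and we show that this number is bounded independently of the size and the zero pattern of the matrix. For scalings $CBE^{-1}$ of a rectangular matrix, the diameter of $P$ is at most 4, and this value is attained. For scalings $DAD^{-1}$ of a square matrix, it is at most 30 and can be 6. More generally, the normalized circulations of any graph which satisfy any $k$ homogeneous linear equations form a polytope of diameter at most $\frac{33}{2}(k+1)^2$. No bound independent of the matrix holds for paths along which the objective must increase.

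*Key words*: Optimal Scaling, Circulations, Diameter of Polytopes, Cocircuit Graphs.

## 1. Introduction

Consider a non-negative $n\times n$ matrix $A\ne0$. Denote by $\alpha$ the infimum, over diagonal matrices $D$ with positive diagonal, of the ratio of the largest to the smallest non-zero element of $DAD^{-1}$. Let $G$ be the directed graph with an arc $(i,j)$ for each $A_{ij}>0$, let $m$ be its number of arcs, and let $\Gamma$ be its vertex–arc incidence matrix. Rothblum and Schneider [12] proved that

$$\log\alpha=\max_{x\in P}w^{\mathrm T}x,\qquad P=\{x\in R^m\mid \Gamma x=0,\ e^{\mathrm T}x=0,\ \|x\|\le2\}. \tag{1.1}$$

Here $w$ lists the logarithms of the non-zero elements of $A$, $e$ is the vector of ones, and $\|\cdot\|$ is the $l_1$ norm. Scaling a rectangular matrix $B$ to $CBE^{-1}$, with $C$ and $E$ diagonal, is the problem of Fulkerson and Wolfe [8]. It is the case $A=\left(\begin{smallmatrix}0&B\\0&0\end{smallmatrix}\right)$, in which $e^{\mathrm T}x=0$ follows from $\Gamma x=0$.

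The extreme points of $P$ are described in [12], with a view to specialized simplex methods. They are multiples of cycles or combinations of two cycles. In a sequel [13], the equation $e^{\mathrm T}x=0$ is replaced by an arbitrary homogeneous system.

Our subject is the way in which these extreme points are joined. Let $\operatorname{diam}P$ be the least number of edges of $P$ that suffices to connect any two of them. Two cycles may cross one another arbitrarily often, and the facets of $P$ include cubes of arbitrary dimension. One might therefore expect the diameter to grow with the matrix. It does not. We prove that

$$\operatorname{diam}P\le4\quad\text{for rectangular scaling},\qquad \operatorname{diam}P\le30\quad\text{for square scaling}.$$

The first bound is attained by a $10\times10$ matrix. We do not determine the best constant in the second, but show that it is at least 6. With $k$ arbitrary homogeneous side constraints, the diameter is at most $\frac{33}{2}(k+1)^2$ for every graph, and it can be $3(k+1)$.

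In Section 2 we characterize the edges of $P$ algebraically. Section 3 treats $k$ side constraints. Square scaling is considered in Section 4 and rectangular scaling in Section 5. The Appendix proves an extremal result on cyclically ordered graphs which is needed for the sharp bound.

The graph of $P$ is the cocircuit graph of an oriented matroid of corank at most $n+k$. Finschi [7] bounded the diameter of cocircuit graphs by a quadratic function of the corank, and Adler, De Loera, Klee and Zhang [1] improved his bound. This gives $O((n+k)^2)$ for $P$, and our results remove the dependence on $n$. Bounds linear in the number of vertices are known for related network problems, namely for transportation polytopes [6] and for an exchange problem on spanning trees [5]. Constant diameters occur for the assignment polytope [4] and the asymmetric travelling salesman polytope [11]. Those results concern complete graphs, whereas ours hold for every graph.

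Without side constraints, $P$ is a multiple of the stable norm ball of the graph, studied by Babenko and Balacheff [3]. By a theorem of Amini [2], it is combinatorially dual to the Voronoi cell of the lattice of integer flows. Thus our bound of 4 also applies to the facet adjacency graph of that cell. To our knowledge, no bound independent of the graph has been given in any of these settings.

The results are structural, and we do not propose a pivoting rule. The paths we construct ignore the objective, and Example 4 shows that this cannot be avoided. For efficient computation of optimal scalings, see Orlin and Rothblum [10].

## 2. An algebraic characterization of the edges of $P$

In this section we describe the edges of $P$ and the polygons into which they are grouped.

We begin with notation. Let $G$ be any finite directed graph with $m$ arcs, where loops and parallel arcs are allowed. Directions are ignored when we speak of paths, degrees and connectedness. A path may consist of one vertex. A *circuit* is a connected subgraph in which every degree is 2. Let $L$ be a real $k\times m$ matrix, $k\ge0$, and put

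$$W=\{x\in R^m\mid\Gamma x=0,\ Lx=0\},\qquad P=\{x\in W\mid\|x\|\le2\},\qquad c=k+1.$$

If $\dim W\le1$, then $\operatorname{diam}P\le1$. So we assume that $\dim W\ge2$.

For $x\in R^m$, let $G(x)$ consist of the arcs $q$ with $x_q\ne0$ and their ends. Vectors $x,y$ *conform* if $x_qy_q\ge0$ for all $q$. For a subgraph $S$, let $W(S)=\{x\in W\mid G(x)\subseteq S\}$. Let $p(S)$ be the number of components of $S$, and let $\nu(S)$ be the dimension of its space of circulations. Thus $\nu(S)-p(S)$ is the number of arcs less the number of vertices, whence

$$\nu(S\cup T)=\nu(S)+\nu(T)-\nu(S\cap T)+p(S\cap T)+p(S\cup T)-p(S)-p(T). \tag{2.1}$$

By linear algebra,

$$\dim W(S)\ge\nu(S)-k,\qquad \dim W(T)-\dim W(S)\le\nu(T)-\nu(S)\quad\text{for }S\subseteq T. \tag{2.2}$$

For extreme points $u,v$ of $P$, let $d(u,v)$ be the number of edges in a shortest path between them, and put

$$j(u,v)=\dim W(G(u)\cup G(v))-1.$$

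The following theorem is standard (cf. [1, 12, 13]). We include its short proof.

**Theorem 1.** *A point $u\in P$ is extreme if and only if $\|u\|=2$ and $\dim W(G(u))=1$. Two extreme points $u,v$ are adjacent if and only if they conform and $j(u,v)=1$.*

**Proof.** Proper faces of $P$ consist of vectors of norm 2. Let $x\in P$ have norm 2. The vectors of norm 2 which conform with $x$ and vanish where $x$ does form a face of the $l_1$ ball. Its intersection $F$ with $W$ is a face of $P$. Near $x$, the set $F$ coincides with the hyperplane $\sum_q(\operatorname{sgn}x_q)y_q=2$ of $W(G(x))$. So $F$ is the smallest face containing $x$, and $\dim F=\dim W(G(x))-1$. This proves the first assertion.

For the second, take $x=\frac12(u+v)$. Then $\|x\|=2$ exactly when $u$ and $v$ conform, and in that case $G(x)=G(u)\cup G(v)$. ∎

In particular, $j(u,v)=0$ if and only if $v=\pm u$. By (2.2), every extreme point has $\nu(G(u))\le c$. Conversely, every subgraph $S$ with $\nu(S)\ge c$ contains the graph of an extreme point: normalize a non-zero vector of $W(S)$ with minimal support.

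When $\dim W(S)=2$, we call the centrally symmetric polygon $P\cap W(S)$ a *section*. By Theorem 1, its extreme points and edges are extreme points and edges of $P$. Adding an arc to $S$ raises $\dim W(S)$ by at most one, so every extreme point lies on a section.

**Lemma 1.** *A section has at most $6c$ extreme points.*

**Proof.** Delete from $S$ the arcs on which all of $W(S)$ vanishes, and then the isolated vertices. Each remaining coordinate vanishes on a line of the plane $W(S)$. By Theorem 1, the extreme points of the section are its boundary points on these lines. So it suffices to show that there are at most $3c$ lines.

The graph $S$ has no vertex of degree 1, and $2\le\nu(S)\le k+2$. Two arcs meeting at a vertex of degree 2 give the same line. Hence a component which is a circuit gives one line. Any other component $S'$ becomes a graph of minimum degree at least 3 when its vertices of degree 2 are suppressed. That graph has at most $3\nu(S')-3$ arcs. If $S$ is connected, we get at most $3\nu(S)-3$ lines. Otherwise we get at most $3\nu(S)-2p(S)$. Both numbers are at most $3c$. ∎

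## 3. A bound for $k$ side constraints

Our aim here is to bound the diameter in terms of $k$ alone. Lemma 2 reduces $j(u,v)$ by a fixed proportion within one section. As in [7], we do this by acquiring zero coordinates of $v$. Lemma 3 then disposes of large values of $j(u,v)$ all at once.

**Lemma 2.** *Let $u,v$ be extreme points with $j=j(u,v)\ge1$. Then there is a section whose extreme points, in cyclic order, are $u,u^1,\dots,u^{t-1},-u,-u^1,\dots,-u^{t-1}$, where $t\le3c$ and*

$$\sum_{i=1}^{t-1}j(u^i,v)\le(t-2)j. \tag{3.1}$$

**Proof.** Put $U=G(u)$, $V=G(v)$ and $W'=W(U\cup V)$. The vectors of $W'$ which vanish on all arcs of $U$ outside $V$ are the multiples of $v$. So we can choose $j$ of these arcs whose coordinates are linearly independent on $W'$.

Choose $S$ with $U\subseteq S\subseteq U\cup V$ and $\dim W(S)=2$, and take the corresponding section. Lemma 1 gives $t\le3c$. Each chosen coordinate is non-zero at $u$, and hence vanishes at exactly one of $u^1,\dots,u^{t-1}$. Suppose $j_i$ of them vanish at $u^i$. These vanish on the subspace $W(G(u^i)\cup V)$ of $W'$, so $j(u^i,v)\le j-j_i$. As $\sum j_i=j$, (3.1) follows. ∎

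We shall use the following averaging fact. Suppose a multigraph has at most $b$ vertices and at least $\mu$ edges, and let $t$ be an integer with $2\le t\le b$. Then some set of at most $t$ vertices spans at least

$$\mu\,\frac{t(t-1)}{b(b-1)} \tag{3.2}$$

edges. To see this, take $t$ vertices at random, or all of them if there are fewer than $t$.

**Lemma 3.** *Let $k\ge1$, and let $u,v$ be extreme points with $j(u,v)\ge38c$. Then there are extreme points $u',v'$ with disjoint graphs such that*

$$j(u,u')\le2c-1,\qquad j(u',v')\le c,\qquad j(v',v)\le8c-1.$$

**Proof.** Put $U=G(u)$ and $V=G(v)$. Call the components of $U\cap V$ *nodes*, and let $N$ be their number. By (2.1) and (2.2),

$$j(u,v)\le\nu(U\cup V)-\nu(U)\le N+c.$$

So $M\equiv N-c\ge36c$.

We first pass to a simpler graph. Contract each node to a vertex. Every arc of $U$ lies on a circuit of $U$, and this remains true after the contraction. So each component of the contracted $U$ is a single vertex or has an ear decomposition. The vertices of the initial circuit lie on one path, and so do the new vertices of each ear. Since every component of $U$ contains a circuit, the contracted $U$ has its vertices covered by at most $\nu(U)\le c$ disjoint paths.

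The portions of these paths between consecutive nodes number at least $M$. Keep exactly $M$ of them and call them *$U$-links*. Define $M$ *$V$-links* in the same way. Let $K$ be the multigraph whose vertices are the nodes and whose edges are the links. In $K$, the links of each kind form $c$ disjoint paths which cover all the nodes.

Let $K'$ be a subgraph of $K$ with $\nu(K')\ge c$. The union in $G$ of its nodes and links also has $\nu\ge c$, so it contains the graph of an extreme point $u'$. Adding a $V$-link to $U$ raises $\nu$ by at most one. Hence, by (2.2),

$$j(u,u')\le\text{the number of }V\text{-links of }K'. \tag{3.3}$$

The same holds with $U$ and $V$ interchanged. It remains to find two disjoint subgraphs of $K$ to which these statements can be applied.

Write $M=2c\lambda^2$ with $\lambda>0$, so that $\lambda>4.2$. Put $\eta=2\lambda+3$ and $s=\lfloor\eta\rfloor+1$. Cut the $c$ paths of $U$-links into segments of at most $s$ nodes each. Since $2\lambda^2\le(\lambda-1)\eta$, this can be done with at most $M/s+c\le c\lambda$ segments.

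Regard the segments as vertices and the $V$-links as edges, and apply (3.2) with $t=c$. Some set of at most $c$ segments spans at least

$$\frac{Mc(c-1)}{c\lambda(c\lambda-1)}>2c-2$$

$V$-links. Let $K'$ consist of these segments and exactly $2c-1$ of the $V$-links which they span. Then $\nu(K')\ge(2c-1)-c+1=c$, and $K'$ has $N'\le cs$ nodes.

Now delete the nodes of $K'$ from $K$. At most $c(s+1)$ $U$-links are lost. So the number remaining is at least

$$c(2\lambda^2-2\lambda-5)\ge\tfrac{8}{49}c\eta^2.$$

The last inequality is equivalent to $66\lambda^2-194\lambda-317\ge0$, which holds for $\lambda\ge4.2$. At most $2N'-(2c-1)$ $V$-links are lost. So the remaining nodes and $V$-links form at most

$$(N-N')-(M-2N'+2c-1)=N'-c+1\le c\eta+1$$

paths.

Regard these paths as vertices and the remaining $U$-links as edges, and apply (3.2) with $t=7c$. Since $\eta>11$, some set of at most $7c$ paths spans at least

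$$\frac{8c\eta^2}{49}\cdot\frac{7c(7c-1)}{(c\eta+1)c\eta}=\Big(8c-\frac87\Big)\Big(1-\frac1{c\eta+1}\Big)>8c-\frac87-\frac8\eta>8c-2$$

$U$-links. Let $K''$ consist of these paths and exactly $8c-1$ of the $U$-links which they span. Then $\nu(K'')\ge c$, and $K''$ is disjoint from $K'$.

Let $u'$ and $v'$ be extreme points obtained from $K'$ and $K''$. The first and third inequalities of the lemma follow from (3.3) and its counterpart. Finally, $G(u')$ and $G(v')$ are disjoint, so (2.2) gives $j(u',v')\le\nu(G(v'))\le c$. ∎

The two lemmas combine as follows.

**Theorem 2.** *For every graph $G$ and every real matrix $L$ with $k\ge1$ rows,*

$$\operatorname{diam}P\le\tfrac{33}{2}(k+1)^2.$$

**Proof.** Let $u,v$ be extreme points. If $v=\pm u$, then $d(u,v)\le3c$ by Lemma 1. So assume that $v\ne\pm u$.

A *move* replaces an extreme point by another one on a common section. By Lemma 2, whenever $j(x,y)\ge1$, one move from $x$ multiplies $j(x,y)$ by a factor of at most $1-1/(3c)$. In particular, $j(x,y)$ moves suffice to get from $x$ to one of $\pm y$.

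If $j(u,v)<38c$, then $8c$ moves reduce this quantity below $38c\exp(-8/3)<3c$. So $11c-1$ moves suffice to reach one of $\pm v$. If $j(u,v)\ge38c$, then $(2c-1)+c+(8c-1)$ moves suffice, by Lemma 3.

Sections are centrally symmetric, so we are free to choose the sign of the point reached by each move. In every move but the last, choose the sign so that the move takes at most $3c/2$ edges. In the last, choose it so as to arrive at $v$, which takes at most $3c$ edges. Hence

$$d(u,v)\le(11c-2)\tfrac{3c}{2}+3c=\tfrac{33}{2}c^2.\qquad∎$$

The case $k=0$ is covered by Theorem 4 below.

**Example 1.** Let $G$ be a 3-edge-connected cubic graph with $2k+2$ vertices. Then $m=3k+3$ and $\nu(G)=k+2$. Deleting two arcs lowers $\nu$ by two, so any two coordinates are linearly independent on the space of circulations. For generic $L$, they remain so on the plane $W$. Then $P$ is a polygon with $6(k+1)$ extreme points, and its diameter is $3(k+1)$.

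**Remark.** When all arcs are loops, $W$ is an arbitrary subspace of codimension at most $k$. Even in this special case, the best bound known to us is quadratic in $k$ [1].

## 4. Square scaling

We now take $k=1$, which includes the polytope (1.1). Theorem 2 gives the bound 66. We improve this by taking into account that some moves require fewer edges than others.

Put $J_0=J_1=J_2=0$ and

$$J_s=1+\Big\lfloor\frac{2J_{s-1}+2J_{s-2}+J_{s-3}}4\Big\rfloor,\qquad s\ge3.$$

The values $J_3,\dots,J_{28}$ are

$$1,\,1,\,2,\,2,\,3,\,4,\,5,\,6,\,7,\,8,\,10,\,11,\,13,\,15,\,17,\,20,\,23,\,26,\,30,\,34,\,39,\,45,\,51,\,58,\,66,\,75.$$

In particular, $J_5=2$, $J_7=3$, $J_{16}=15$ and $J_{28}=75$.

**Lemma 4.** *Let $k=1$, and let $u,v$ be extreme points with $j(u,v)\le J_s$. Then $\min\{d(u,v),d(u,-v)\}\le s$. If $v\ne\pm u$, then also $d(u,v)\le s+2$.*

**Proof.** We use induction on $s$. Put $j=j(u,v)$. The case $j=0$ is trivial, so let $j\ge1$, whence $s\ge3$. If $j=1$, then $u$ and $v$ are non-opposite extreme points of a section. The section has at most 12 extreme points, and both assertions follow.

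Let $j\ge2$, and take the section of Lemma 2, where now $t\le6$. One of $\pm u^i$ is within $\min\{i,t-i\}$ edges of $u$. List these $t-1$ points together with $6-t$ copies of $u$. In a suitable order, we obtain points $x^1,\dots,x^5$ of the section with $d(u,x^i)\le\delta_i$, where $(\delta_1,\dots,\delta_5)=(1,1,2,2,3)$. By (3.1),

$$\sum_{i=1}^5j(x^i,v)\le4j\le4J_s<\sum_{i=1}^5\big(J_{s-\delta_i}+1\big).$$

So $j(x^i,v)\le J_{s-\delta_i}$ for some $i$. Also $x^i\ne\pm v$, since $j\ge2$. Both assertions now follow from the induction hypothesis applied to $x^i$ and $v$. ∎

**Theorem 3.** *If $k=1$, then $\operatorname{diam}P\le30$. In particular, this holds for the polytope (1.1) of every non-negative square matrix $A\neq0$.*

**Proof.** Let $u,v$ be extreme points. If $v=\pm u$, then $d(u,v)\le6$. If $1\le j(u,v)\le75$, then $d(u,v)\le30$ by Lemma 4.

Otherwise $j(u,v)\ge76=38c$. Lemma 3 gives $u',v'$ with

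$$j(u,u')\le J_7,\qquad 1\le j(u',v')\le J_5,\qquad j(v',v)\le J_{16}.$$

By Lemma 4, we may choose the signs of $u'$ and $v'$ so that $d(u,u')\le7$ and $d(v',v)\le16$. The same lemma gives $d(u',v')\le7$ for these signs. The sum is 30. ∎

**Example 2.** Let $A$ be a $4\times4$ matrix whose non-zero elements are $A_{12},A_{23},A_{31},A_{41},A_{42},A_{43}$. Then $G$ is an orientation of the complete graph on four vertices. A circulation with values $\pm1$ on a circuit has odd coordinate sum if the circuit is a triangle, and sum $\pm2$ otherwise. So $W$ is a plane, and none of its non-zero vectors is supported on a circuit. But every non-zero circulation which vanishes on two arcs is supported on a circuit. Hence the six coordinates vanish on six distinct lines of $W$. Thus $P$ is a 12-gon, and its diameter is 6.

## 5. Rectangular scaling

For a rectangular matrix the side constraint is redundant. So in this section we let $k=0$, with $G$ arbitrary, and we find the best possible bound.

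A *cycle* is a circulation with values $\pm1$ on a circuit and 0 elsewhere. Each circuit carries two opposite cycles. The extreme points of $P$ are the points $2z/\|z\|$, where $z$ is a cycle, and we identify these points with the cycles.

Let $y,z$ be cycles with distinct circuits $Y,Z$. Each component of $Y\cap Z$ is a path, on which $z=y$ throughout or $z=-y$ throughout. Theorem 1 and (2.1) give the following (cf. [12, Lemma 7]).

- If $Y\cap Z$ is empty, then both of $\pm z$ are adjacent to $y$.
- If $Y\cap Z$ is a path, then $z$ is adjacent to $y$ exactly when they agree on its arcs. So at least one of $\pm z$ is adjacent to $y$.
- If $Y\cap Z$ has two or more components, then neither of $\pm z$ is adjacent to $y$.

Suppose $Y\cap Z$ has $N\ge2$ components, again called *nodes*. The *$Y$-links* are the $N$ subpaths of $Y$ between consecutive nodes. The *$Z$-links* are defined likewise. Let $K$ be the multigraph of nodes and links. Since nodes are paths, a circuit of $K$ expands to a unique circuit $X$ of $G$. Observe that

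$$\text{if }X\text{ contains exactly }i\ge1\ Z\text{-links, then }X\ne Y\text{ and }X\cap Y\text{ has }i\text{ components}. \tag{5.1}$$

The same holds with $Y$ and $Z$ interchanged.

**Lemma 5.** *Let $y,z$ be cycles with distinct circuits $Y,Z$. If $Y\cap Z$ has at most two components, then $d(y,z)\le2$.*

**Proof.** If there is at most one component, then $y$ and $z$ are non-opposite extreme points of a section. By Lemma 1, the section has at most six extreme points, and the result follows.

Suppose there are two components, and let $Q$ be a $Y$-link. The graph $Z\cup Q$ has two circuits through $Q$, each of which contains exactly one $Z$-link. Let $x^1,x^2$ be the cycles on these circuits which agree with $y$ on $Q$. Then $x^1-x^2=\pm z$, and we number them so that $x^1-x^2=z$. Now $G(x^1)$ meets $Y$ in a path containing $Q$, on which $x^1=y$. It meets $Z$ in a path on which $x^1=z$. So $x^1$ is adjacent to both $y$ and $z$. ∎

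**Theorem 4.** *If $k=0$, then $\operatorname{diam}P\le4$. In particular, this holds for the scaling polytope of every non-negative rectangular matrix $B\ne0$.*

**Proof.** Let $y,z$ be cycles with circuits $Y,Z$. If $Y=Z$, then $d(y,z)\le3$ by Lemma 1. By Lemma 5, we may therefore assume that there are $N\ge3$ nodes. Then no two $Z$-links join the same pair of nodes.

Number the nodes consecutively along $Y$ by the integers modulo $N$. Let $h\ge1$ be the least cyclic distance between the two ends of a $Z$-link. Choose the numbering so that a $Z$-link $f$ joins the nodes $N-h$ and $N$.

Suppose first that $N\le2h+2$. The two $Z$-links at node $N$ end at distinct nodes in $\{h,\dots,N-h\}$. These two nodes are joined by a path of one or two $Y$-links within this set. We obtain a circuit with two $Z$-links and one or two $Y$-links. By (5.1) and Lemma 5, a cycle on this circuit is within distance 2 of both $y$ and $z$.

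From now on, let $r\equiv N-2h-1\ge2$. Let $Y'$ be the circuit formed by $f$ and the $Y$-links through the nodes $N-h,N-h+1,\dots,N$. By (5.1), it carries a cycle $y'$ adjacent to $y$. We shall find a cycle $x$ whose circuit is disjoint from $Y'$ and which satisfies $d(x,z)\le2$. Then $x$ is adjacent to $y'$, and $d(y,z)\le4$.

By the choice of $h$, the only $Z$-link with both ends among the $h+1$ nodes of $Y'$ is $f$. So exactly $2h+1$ $Z$-links meet these nodes. The other $r$ $Z$-links have both ends in $\{1,\dots,h+r\}$. The two ends of each differ by at least $h$, and therefore lie in

$$I=\{1,\dots,r\}\cup\{h+1,\dots,h+r\}.$$

The nodes of $I$ and these $r$ links form $\rho=|I|-r$ disjoint subpaths of $Z$, which we call *runs*. Let $H$ be the multigraph whose vertices are the runs and whose edges are the $Y$-links with both ends in $I$.

If $r\le h$, then $\rho=r\ge2$, and $H$ has at least $2r-2$ edges. If $r>h$, then $\rho=h$, and $H$ has $h+r-1\ge2\rho$ edges. In both cases $H$ has at least $\max\{2\rho-2,\rho\}$ edges. Every circuit of $H$ expands to a circuit $X$ of $G$ which is disjoint from $Y'$.

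If $H$ has a loop or two parallel edges, we obtain such an $X$ with one or two $Y$-links. By (5.1) and Lemma 5, either cycle on $X$ will serve as $x$.

Otherwise $H$ is simple and $\rho\ge2$. Order its vertices cyclically along $Z$. By the theorem in the Appendix, $H$ has an edge $g$, with ends $a$ and $b$, such that one of the two closed intervals between $a$ and $b$ contains all the vertices of a circuit of $H$. Take a shortest circuit in that interval, and let $X$ be its expansion. A shortest circuit has no chord. So if $X$ meets both of the runs $a$ and $b$, then it contains $g$.

The ends of the link $g$ divide $Z$ into two paths. Let $Z'$ consist of $g$ and the path which avoids the runs in the interior of the chosen interval. By (5.1), $Z'$ carries a cycle $z'$ adjacent to $z$.

The graph $X\cap Z'$ is contained in the union of $g$ and the runs $a$ and $b$. Within each of these runs it is the intersection of two subpaths of a path, and so is a path or empty. If it meets both runs, then it contains $g$, which joins the two parts. Hence $X\cap Z'$ is a path or empty. Also $X\ne Z'$, since $X$ has at least three $Y$-links. So one of the cycles on $X$ is adjacent to $z'$, and this is the required $x$. ∎

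We next show that 4 cannot be replaced by 3.

**Example 3.** Index the rows of a $10\times10$ matrix $B$ by the even residues modulo 20, and its columns by the odd residues. Let $B_{ij}>0$ exactly when $i-j\equiv\pm1$ or $\pm11$. The graph is the union of two arc-disjoint Hamiltonian circuits, $Y$ with step 1 and $Z$ with step 11. Let $y$ and $z$ be cycles on them.

Let $y'$ be equal or adjacent to $y$. Since $Y$ is Hamiltonian, $G(y')$ has at most one arc outside $Y$. It therefore contains ten consecutive residues.

Similarly, if $z'$ is equal or adjacent to $z$, then $G(z')$ has at most one arc outside $Z$. It contains ten consecutive vertices of $Z$, say

$$i+\{0,11,2,13,4,15,6,17,8,19\}.$$

This set contains one member of each of the ten pairs $\{i+2s,i+2s+1\}$, and any ten consecutive residues include at least four of these pairs.

So $G(y')\cap G(z')$ has at least four vertices and at most two arcs, and is disconnected. Thus $y'$ and $z'$ are neither equal nor adjacent, and $d(y,z)=4$.

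Finally, we show that paths along which the objective does not decrease may have to be long.

**Example 4.** Let $t\ge3$. Let $B$ have rows indexed by the integers $i$ modulo $t$, and two columns $a_i,b_i$ for each $i$. Let its non-zero elements be given by

$$\log B_{i,a_i}=2,\qquad \log B_{i,b_i}=3,\qquad B_{i+1,a_i}=B_{i+1,b_i}=1.$$

There are three kinds of extreme points.

- The $2^t$ *forward* cycles pass from each row $i$ to row $i+1$ through $a_i$ or $b_i$. At these, $w^{\mathrm T}x$ lies in $[2,3]$.
- At the negatives of the forward cycles, $w^{\mathrm T}x<0$.
- At the cycles through $i,a_i,i+1,b_i$, we have $w^{\mathrm T}x=\pm\frac12$.

The forward cycles span a facet which is a $t$-dimensional cube, two of them being adjacent exactly when they differ in one choice. The unique maximum is the forward cycle through all the $b_i$. Start at the forward cycle through all the $a_i$. A path along which $w^{\mathrm T}x$ does not decrease stays in the cube, and so needs at least $t$ edges to reach the maximum.

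## Appendix: Circuits in cyclically ordered graphs

Here we prove the result used in Theorem 4. It is in the spirit of the extremal theory of convex geometric graphs (e.g., Kupitz and Perles [9]), but we have not found it there.

**Theorem.** *Let $H$ be a simple graph with $\rho\ge2$ cyclically ordered vertices and $\mu\ge2\rho-2$ edges. Then for some edge of $H$, one of the two closed intervals between its ends contains all the vertices of a circuit.*

**Proof.** Suppose that every such interval induces a forest. Deleting isolated vertices preserves the hypotheses, so assume that there are none. Identify the vertices, in order, with the integers modulo $\rho$.

Call a pair of integers $(a,b)$ a *span* if $a<b<a+\rho$ and the residues of $a$ and $b$ are adjacent in $H$. If $(a,b)$ is a span, then so are $(b,a+\rho)$ and $(b-\rho,a)$. Every integer is the first term of a span. Define

$$\phi(x)=\max\{b\mid(a,b)\text{ is a span and }a\le x+1\}.$$

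Then $x+2\le\phi(x)\le x+\rho$ and $\phi(x+\rho)=\phi(x)+\rho$. So $\phi$ induces a map of the residues, and this map has a periodic point. We obtain a doubly infinite sequence $(x_i)$ and positive integers $t,\omega$ with

$$x_{i+1}=\phi(x_i),\qquad x_{i+t}=x_i+\omega\rho.$$

Let $X_i=\{x_i+1,\dots,x_{i+1}\}$ and $\ell_i=x_{i+1}-x_i$. Let $\mu_i$ be the number of edges with both ends in $X_i$.

By the definition of $\phi$, the set $X_i$ lies in the closed interval of a span, and so it induces a forest. Since $\mu\ge\rho$, the graph $H$ is not a forest, and therefore $\ell_i<\rho$. Summing over a period gives $\omega<t$. Also $\mu_i\ge1$, because every span which begins at $x_i+1$ ends in $X_i$.

No edge has both ends outside $X_i$. Indeed, such an edge would have a span $(a,b)$ with $x_{i+1}<a<b\le x_i+\rho$, and the span $(b-\rho,a)$ would contradict $\phi(x_i)=x_{i+1}$. Hence the degrees in $X_i$ add up to $\mu+\mu_i$. The sets $X_1,\dots,X_t$ cover each vertex exactly $\omega$ times, so

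$$\sum_{i=1}^t\mu_i=(2\omega-t)\mu. \tag{A.1}$$

In particular, $2\omega-t>0$.

Now let $(a,b)$ be a span with $x_i<a<b\le x_{i+1}$. The span $(b,a+\rho)$ shows that $a+\rho\le\phi(x_{i+1})=x_{i+2}$. Since $a>\phi(x_{i-1})$, the span $(b-\rho,a)$ shows that $b-\rho>x_{i-1}+1$. So there are at most $\ell_i+\ell_{i+1}-\rho$ possible values of $a$, and at most $\ell_{i-1}+\ell_i-\rho-1$ possible values of $b$. The edges in $X_i$ form a non-empty forest, and hence

$$\mu_i\le\ell_{i-1}+2\ell_i+\ell_{i+1}-2\rho-2. \tag{A.2}$$

Summing (A.2) over a period and using (A.1), we get $(2\omega-t)\mu\le2\rho(2\omega-t)-2t$. Therefore

$$2t\le(2\omega-t)(2\rho-\mu)\le2(2\omega-t)<2t,$$

which is a contradiction. ∎
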